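# Worst-User Tracking in Dynamic Power Allocation via ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** One ADMM iteration per time step can keep a power allocation feasible and close to the moving optimum in Euclidean norm. Such a guarantee still allows the error of the whole grid to fall on one of its $N$ users. We determine when this happens. If each user's optimum drifts at a bounded speed, some penalty parameter bounds every user's error independently of $N$ exactly when the condition number is below $3+\sqrt5$. Otherwise the best penalty gives a worst-user error of exact order $\log N/\log\log N$. For the classical penalty the threshold is $4$, and above it the error is polynomial in $N$. If the capacity limits and the price also move slowly, we prove a bound independent of $N$ for every condition number and penalty.

## 1. Introduction

Maros and Jaldén [1] allocate power in real time with an ADMM scheme whose iterates always satisfy the power balance and the users' capacity limits. Their tracking guarantee is Euclidean, as are those for dynamic ADMM in [2]–[4] and the contraction estimates in [5], [6]. If each of $N$ users drifts by $\Delta$ per step, these results bound the error of an individual user only by $O(\sqrt N\Delta)$. We ask whether a user can really be worse off because the grid is large.

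Maximum-norm bounds that are uniform in the network size are studied in control as scalable input-to-state stability [7]. The closest optimization results we know do not apply here. The tracking bounds of [8] require a product constraint set, which excludes the power balance. The splitting theory of [9] uses resolvents that are nonexpansive in the maximum norm, whereas the projection on the balance hyperplane has Lipschitz constant $2-2/N$ in that norm.

We find exactly which penalties give a bound independent of $N$ (Theorem 1), and the exact growth order under the best tuning when none does (Theorem 2). Moving capacity limits alone can produce nearly the full factor $\sqrt N$ (Theorem 3). Slow limits and prices remove the dependence on $N$ (Theorem 4). The last result appears to be new even for static problems.

## 2. Problem Formulation and Algorithm

We consider a single supplier. At time $k$ the problem is

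$$\min_p\ \sum_{i=1}^N f_i^{[k]}(p_i)\quad\text{s.t.}\quad \underline p_i^{[k]}\le p_i\le \overline p_i^{[k]},\qquad \sum_{i=1}^N p_i=P^{[k]}. \tag{1}$$

Let $\Pi^{[k]}$ be the Euclidean projection on its feasible set. The total-feasibility algorithm of [1], with penalty $\rho>0$, is

$$\begin{aligned}
q^{[k+1]}&=\Pi^{[k+1]}\big(p^{[k]}+\lambda^{[k]}/\rho\big),\\
p_i^{[k+1]}&=\arg\min_x\ f_i^{[k+1]}(x)+\lambda_i^{[k]}x+\tfrac\rho2\big(x-q_i^{[k+1]}\big)^2,\\
\lambda^{[k+1]}&=\lambda^{[k]}+\rho\big(p^{[k+1]}-q^{[k+1]}\big).
\end{aligned}\tag{2}$$

The feasible allocation is $q^{[k]}$. The listing in [1] prints $q^{[k]}$ in the second line. We use the standard ADMM order, on which its analysis relies.

After one step, $\lambda_i^{[k]}=-\nabla f_i^{[k]}(p_i^{[k]})$, so we assume this at $k=0$ too. Let $p^{\star[k]}$ solve (1), let $\lambda_i^{\star[k]}=-\nabla f_i^{[k]}(p_i^{\star[k]})$, and let the price $\nu^{[k]}$ be a multiplier of the balance constraint.

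## 3. Tracking Statements

We work under three assumptions and reserve a fourth for Theorem 4.

**Assumption 1 (Curvature).** Every $f_i^{[k]}$ is $\sigma$-strongly convex with $L$-Lipschitz derivative. We write $\kappa=L/\sigma$.

**Assumption 2 (Feasibility).** The boxes are nonempty and $\sum_i\underline p_i^{[k]}<P^{[k]}<\sum_i\overline p_i^{[k]}$.

**Assumption 3 (Drift per user).** For all $i,k$,
$$|p_i^{\star[k+1]}-p_i^{\star[k]}|+|\lambda_i^{\star[k+1]}-\lambda_i^{\star[k]}|/\rho\le\Delta .$$

**Assumption 4 (Slow limits and price).** Each of $\underline p_i^{[k]}$, $\overline p_i^{[k]}$ and $\nu^{[k]}/\rho$ changes by at most $\Delta$ per step.

Assumptions 1–3 are those of [1], with drift measured per user. They restrict the motion of the optimum, but allow curvatures and limits to jump. Define the **worst-user gain**

$$\Gamma_N(\rho)=\sup\ \limsup_{k\to\infty}\frac{\|q^{[k]}-p^{\star[k]}\|_\infty}{\Delta},$$

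where the supremum is over all $\Delta>0$, initializations, and $N$-user instances satisfying Assumptions 1–3. Our lower bounds all have $\lambda^\star\equiv0$ and $\nu\equiv0$. They therefore do not depend on how dual drift is weighted.

We use the constants

$$a=\frac{\sigma}{\sigma+\rho},\quad b=\frac{L}{L+\rho},\quad c=1-a,\quad \alpha=1-2a,\quad\beta=2b-1,$$

together with $r=\max\{b,c\}$ and $K=1/(1-r)\ge2$. In one-step formulas we drop the time index and mark the next state by a prime.

We first write ADMM as a feedback system with slope-restricted nonlinearities, a viewpoint also taken in [10].

**Lemma 1.** *The errors*
$$s^{[k]}=p^{[k]}-p^{\star[k]}-(\lambda^{[k]}-\lambda^{\star[k]})/\rho,\qquad w^{[k]}=q^{[k+1]}-p^{\star[k+1]}$$
*satisfy at every step*

$$v_i=(1-2\theta_i)s_i+d_i,\qquad w_i=\phi_i(v_i-\mu),\qquad \sum_iw_i=0,\qquad s_i'=w_i+\theta_is_i+e_i. \tag{3}$$

*Here $\theta_i\in[a,b]$, $|d_i|,|e_i|\le\Delta$ and $\min v\le\mu\le\max v$. Each $\phi_i$ is nondecreasing and 1-Lipschitz, with $\phi_i(0)=0$. Under Assumption 4, also*

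$$\sup_x|\phi_i^{[k+1]}(x)-\phi_i^{[k]}(x)|\le3\Delta. \tag{4}$$

*Proof.* Assumption 1 gives $p_i-p_i^\star=(1-\theta_i)s_i$ and $(\lambda_i-\lambda_i^\star)/\rho=-\theta_is_i$ with $\theta_i\in[a,b]$. Put
$$v=p^{[k]}+\lambda^{[k]}/\rho-p^{\star[k+1]}-\lambda^{\star[k+1]}/\rho .$$
Assumption 3 gives the first equation. The last follows from $p^{[k+1]}-\lambda^{[k+1]}/\rho=q^{[k+1]}-\lambda^{[k]}/\rho$.

With all data taken at time $k+1$, define
$$\phi_i(x)=\operatorname{median}\{\underline p_i,\ p_i^\star+(\lambda_i^\star-\nu)/\rho+x,\ \overline p_i\}-p_i^\star .$$
Optimality in (1) says that $\phi_i(0)=0$. Hence $\sum_i\phi_i(v_i-\mu)$ vanishes for some $\mu\in[\min v,\max v]$. The optimality conditions of the projection then give $w_i=\phi_i(v_i-\mu)$. Finally, (4) holds because the median is 1-Lipschitz in the maximum norm. ∎

Call any solution of (3) with the properties listed before (4) a *$\Delta$-trajectory*. This class is invariant under a change of sign, and under scaling if $\Delta$ is scaled too. For a nonempty set $B$ of users, let $\|x\|_B^2=|B|^{-1}\sum_{i\in B}x_i^2$. Let $\Phi_j$ be the supremum of $\|s^{[j]}\|_\infty$ over $N$-user $0$-trajectories with $\|s^{[0]}\|_\infty\le1$.

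**Lemma 2.** *Every $\Delta$-trajectory satisfies the following.*

*(a) $|s_i'-\phi_i(-\mu)|\le r|s_i|+2\Delta$, $\ |v_i|\le|s_i|+\Delta$, and $\|w\|_\infty\le2\|v\|_\infty$.*

*(b) If $\mu\sum_{i\in B}w_i\ge0$, then $\|w\|_B\le\|v\|_B$ and $\|s'\|_B\le r\|s\|_B+2\Delta$.*

*Moreover,*

$$\Phi_j\le\min\{2^j,\sqrt N r^j\},\qquad \Gamma_N\le2+6\sum_{j\ge0}\Phi_j. \tag{5}$$

When $B$ contains all users, (b) is the known Euclidean contraction [6]. In particular, trajectories are bounded.

*Proof.* Note that $|1-2\theta_i|\le2r-1<1$. Write $w_i=\phi_i(-\mu)+tv_i$ with $t\in[0,1]$. Then
$$s_i'-\phi_i(-\mu)=\big(t(1-\theta_i)+(1-t)\theta_i\big)s_i+td_i+e_i .$$
This proves the first claim in (a). The other two are immediate.

Since $w_i$ lies between $0$ and $v_i-\mu$, we have $(2w_i-v_i)^2\le v_i^2-4\mu w_i$. The hypothesis of (b) thus gives $\|2w-v\|_B\le\|v\|_B$. Both claims in (b) follow, the second from $s'=\frac12(s+(2w-v)+d)+e$. Parts (a) and (b) give the bound on $\Phi_j$.

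Along a trajectory, write $w_i=t_i(v_i-\mu)$ with $t_i\in[0,1]$. Then $w=Jv$, where $(Jx)_i=t_i\big(x_i-\sum_jt_jx_j/\sum_jt_j\big)$, and $J=0$ if all $t_i$ vanish. With $\Theta=\operatorname{diag}(\theta)$,
$$s'=\big(J(I-2\Theta)+\Theta\big)s+Jd+e .$$
The input $Jd+e$ has maximum norm at most $3\Delta$. The unforced solutions of this linear recursion are $0$-trajectories. Superposition gives $\limsup\|s^{[k]}\|_\infty\le3\Delta\sum_j\Phi_j$, and (a) completes (5). ∎

**Theorem 1.** *The gain $\Gamma_N(\rho)$ is bounded in $N$ if and only if*

$$L-2\sigma<\rho\qquad\text{and}\qquad \rho(L-2\sigma)<2\sigma L. \tag{6}$$

*If (6) fails, then $\Gamma_N\ge c_0\log N/\log\log N$ for $N\ge N_0$, where $c_0>0$ and $N_0$ are absolute constants. If either inequality is strictly reversed, there are $0<\eta<\eta'<1/2$ such that $N^\eta\le\Gamma_N\le N^{\eta'}$ for large $N$.*

For the classical penalty $\rho=\sqrt{\sigma L}$, which minimizes $r$, condition (6) reads $\kappa<4$.

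*Proof.* The two inequalities in (6) are equivalent to $c+\beta<1$ and $\alpha+bc<1$, respectively. The bound $N^{\eta'}$ follows from (5) for any $\eta'>\log2/(2\log(2/r))$. Part 1 proves that (6) is sufficient. Part 2 builds a family of instances, and Part 3 uses it for the lower bounds.

*Part 1.* On a $0$-trajectory put $M=\max\{0,\max s\}$ and $m=\max\{0,-\min s\}$. A change of sign swaps $M$ and $m$, so at any step we may assume $h=-\mu\ge0$. Each $s_i'$ lies between $\theta_is_i$ and $(1-\theta_i)s_i+h$. Therefore

$$M'\le\max\{bM,cM+h\},\qquad m'\le\max\{bm,cm-h\},\qquad h\le\max\{0,\alpha m,\beta M\}. \tag{7}$$

Assume (6). By (5), it suffices to show that $\Phi_j$ decays geometrically, uniformly in $N$. If $a>1/3$, then $\|s\|_\infty$ contracts by $\max\{b,c,c+\alpha,c+\beta\}<1$.

Now let $a\le1/3$. Condition (6) gives $b<(1+a)/2\le c$ and $bc<2a$. It follows that $bc<a(1+2c^2)$: the right side exceeds $2a$ if $a\le1/4$, and exceeds $1/2>bc$ if $1/4<a\le1/3$. We can therefore choose $\gamma$ with
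$$1\le\gamma<1/c,\qquad b-2ac<a\gamma .$$
Consider the symmetric function
$$V=\max\{M+cm,\ m+cM,\ \gamma M,\ \gamma m\}.$$
It is convex and nondecreasing, and the bounds on $M',m'$ in (7) are convex in $h$. So only the endpoints of the range of $h$ need checking.

At $h=0$, or at $h=\beta M$ when $\beta>0$, both coordinates contract by $\max\{b,c,c+\beta\}<1$. At $h=\alpha m$ we have $M'\le cM+\alpha m$ and $m'\le bm$. With $g_0=\alpha+bc\in(0,1)$ and $\alpha\le c^2$,

$$\begin{aligned}
M'+cm'&\le g_0(m+cM)+(1-g_0)cM\le\big(g_0+(1-g_0)c\big)V,\\
m'+cM'&\le c(m+cM)+(b-2ac)m\le\big(c+\max\{0,b-2ac\}/\gamma\big)V,\\
\gamma M'&\le\gamma c(M+cm)\le\gamma cV,\qquad \gamma m'\le bV .
\end{aligned}$$

All four factors are below $1$. Since $\|s\|_\infty\le V\le2\|s\|_\infty$, sufficiency follows.

*Part 2.* A *schedule* specifies at each step a nonempty set $F$ of free users, a vector $\theta\in\{a,b\}^N$, and a vector $d\in[-1,1]^N$. The other users are pinned.

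To realize a schedule, set $p^{\star[k+1]}=p^{\star[k]}-d^{[k]}$ and $P^{[k]}=\sum_ip_i^{\star[k]}$. Let $f_i^{[k]}$ be the quadratic with minimum at $p_i^{\star[k]}$ and curvature $\sigma$ or $L$, according as $\theta_i^{[k]}$ is $a$ or $b$. At time $k+1$, give each pinned user the box $\{p_i^{\star[k+1]}\}$ and each free user a wide interval centered there. Assumptions 1–3 hold with $\Delta=1$, and (3) becomes

$$\mu=\frac1{|F|}\sum_{i\in F}v_i,\qquad s_i'=\begin{cases}(1-\theta_i)s_i+d_i-\mu,&i\in F,\\ \theta_is_i,&i\notin F.\end{cases} \tag{8}$$

Solutions of (8) are bounded by Lemma 2(b), so sufficiently wide intervals never bind.

Any value $|w_i|$ reached by a finite schedule from $s=0$ is a lower bound on $\Gamma_N$. Indeed, repeat the schedule after increasingly long pauses with just one free user. During a pause $s'=\Theta s$, so the starting states of the repetitions tend to zero. Unused users stay pinned.

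*Part 3.* Suppose $g=\max\{c+\beta,\alpha+bc\}\ge1$. Fix integers $D\ge2$ and $n\ge1$, and take groups $\mathcal G_j$ of size $D^{2n+1-j}$. We run steps $j=0,\dots,2n-1$, with $S_{-1}=S_0=0$. Unspecified entries of $d$ are zero.

*Case $g=c+\beta$.* Take nested groups, and suppose $s=S_j$ on $\mathcal G_j$. Let $F=\mathcal G_j$. Use $\theta=a$ and $d=1$ on $\mathcal G_{j+1}$, and $\theta=b$ on the rest of $F$. With $\epsilon=1/D$, the new value on $\mathcal G_{j+1}$ is

$$S_{j+1}=\big(c+\beta-2\epsilon(b-a)\big)S_j+1-\epsilon. \tag{9}$$

*Case $g=\alpha+bc$.* Here $\alpha>0$. Take $\mathcal G_0\cap\mathcal G_1=\emptyset$ and $\mathcal G_{j+2}\subset\mathcal G_j$. Suppose $s=(-1)^jS_j$ on $\mathcal G_j$ and $s=(-1)^{j+1}bS_{j-1}$ on $\mathcal G_{j+1}$. Pin $\mathcal G_{j+2}$ with $\theta=b$. Let $F=(\mathcal G_j\setminus\mathcal G_{j+2})\cup\mathcal G_{j+1}$ with $\theta=a$, and put $d=(-1)^{j+1}$ on $\mathcal G_{j+1}$. With $\epsilon=|\mathcal G_{j+1}|/|F|\le1/D$, the same pattern holds at step $j+1$, where
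$$S_{j+1}=\alpha(1-\epsilon)S_j+b(c-\alpha\epsilon)S_{j-1}+1-\epsilon .$$

In both cases the coefficients of $S_j$ and $S_{j-1}$ are nonnegative and sum to at least $g-2/D$. Thus $S_j$ is nondecreasing and $S_{j+1}\ge(g-2/D)S_{j-1}+1/2$.

In one last step, free only one member of $\mathcal G_{2n}$ and one unused user. Choosing $\theta\in\{a,b\}$ gives $|w_i|=\max\{\alpha,\beta\}S_{2n}/2$. Here $\max\{\alpha,\beta\}\ge1/3$: if $a>1/3$, then $\alpha+bc<1$, which forces $\beta\ge a$. Consequently

$$\Gamma_N\ge\frac1{12}\sum_{j=0}^{n-1}(g-2/D)^j\qquad\text{for }N\ge2D^{2n+1}.$$

Taking $D=4n$ gives $\Gamma_N\ge n/24$, which is the uniform lower bound. If $g>1$, a fixed $D$ with $g-2/D>1$ gives polynomial growth. ∎

We next allow the penalty to depend on the size of the grid.

**Theorem 2.** *For fixed $\sigma$ and $L$, as $N\to\infty$,*

$$\inf_{\rho>0}\Gamma_N(\rho)=\begin{cases}O(1),&\kappa<3+\sqrt5,\\[2pt] \Theta(\log N/\log\log N),&\kappa\ge3+\sqrt5.\end{cases}$$

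*In the second case the order is attained with $\rho\sim L\log N/\log\log N$.*

*Proof.* Some $\rho$ satisfies (6) exactly when $\kappa\le2$ or $(\kappa-2)^2<2\kappa$, that is, when $\kappa<3+\sqrt5$. Theorem 1 thus gives everything except the second upper bound. For that bound we show that a step which fails to shrink the range of the errors removes most of their Euclidean norm.

Let $100\kappa b<1$ and consider a $0$-trajectory. In the notation of (7), put $\Omega=M+m$ and $\xi=1-a/2$. Since $\beta<0$, we have $h\le cm$ and
$$\Omega'\le\max\{c\Omega,\ cM+h+bm\}\le c\Omega+bm .$$
If $h\le(c-b)m$ or $m\le\Omega/(2\kappa)$, then $\Omega'\le\xi\Omega$, using $b\le\kappa a$. Also $\|s'\|_2\le\xi\|s\|_2$ by Lemma 2(b).

Call every other step exceptional. It has $\Omega'\le\xi e^{2b}\Omega$ and $h>(1-2b)m\ge3m/4$. A user with $w_i<0$ must have $v_i<-h$. For that user, $s_i<-3m/4$ and $|w_i|\le m-h\le2bm$. There are at most $2\|s\|_2^2/m^2$ such users. Since $\sum_iw_i=0$,
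$$\|w\|_1\le8b\|s\|_2^2/m .$$
Also $\|w\|_\infty\le\Omega\le2\kappa m$. Hence $\|w\|_2^2\le16\kappa b\|s\|_2^2$, and
$$\|s'\|_2\le5\sqrt{\kappa b}\,\|s\|_2\le\xi\sqrt{100\kappa b}\,\|s\|_2 .$$

Letting $n$ count the exceptional steps, we obtain
$$\Phi_j\le\xi^j\max_{n\ge0}\min\{2e^{2bn},\ \sqrt N(100\kappa b)^{n/2}\}\le2\xi^jN^{2b/\log(1/(100\kappa b))}.$$
By (5),
$$\Gamma_N\le2+\frac{24\kappa}{b}\,N^{2b/\log(1/(100\kappa b))}.$$
Choose $\rho$ so that $b=\log\log N/\log N$. The last factor then tends to $e^2$. ∎

The schedules in Theorem 1 switch both limits and curvatures. The next result shows that switching the limits is enough.

**Theorem 3.** *Let $\rho=\sqrt{\sigma L}$, and restrict the definition of $\Gamma_N$ to quadratic costs whose curvatures are constant in time. Then $\liminf_N\log\Gamma_N/\log N$ is positive for every $\kappa\ge25$. It is at least $1/2-O(1/\log\kappa)$ as $\kappa\to\infty$.*

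*Proof.* Here $a=1/(1+\sqrt\kappa)\le1/6$, $b=1-a$ and $\beta=\alpha$. Each user is permanently *soft* ($\theta=a$) or *stiff* ($\theta=b$). First free two equal stiff groups with $d=1$ and $d=-1$. This gives $s=1$ on the first group. Afterwards take $d=0$.

A stage starts with a stiff group at a common value, normalized to $X_0=1$. For $T$ steps, free only this group and an unused soft group $D$ times smaller, with value $Y_0=0$. With $\epsilon=1/(D+1)$, (8) gives
$$z_t=\alpha\big((1-\epsilon)X_t-\epsilon Y_t\big),\qquad X_{t+1}=aX_t+z_t,\qquad Y_{t+1}=cY_t+z_t .$$
For one further step, free only the soft group and an unused stiff group $D'$ times smaller than it. The new stiff group receives
$$|w_i|=|s_i'|=Q:=\alpha Y_T\frac{D'}{D'+1}.$$
Running $n$ stages needs at most $4(DD')^n$ users and produces error $Q^n$. If $Q>1$, the exponent is therefore at least $\log Q/\log(DD')$.

For $T=5$ and $D,D'\to\infty$, we get $Q\to5\alpha^2c^4\ge5(2/3)^2(5/6)^4>1$. This proves the first claim.

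For the second, take $T=\lfloor1/(4a)\rfloor$, $D=4T^2$ and $D'=1$. Since $X_{t+1}=cX_t-\alpha\epsilon(X_t+Y_t)$, induction on $t\le T$ gives
$$\tfrac12\le1-ta-\epsilon t(t+1)/2\le X_t\le1,\qquad0\le Y_t\le t,$$
with $z_t=X_{t+1}-aX_t\in[1/4,1]$ for $t<T$. Thus $Y_T\ge c^TT/4\ge3T/16$ and $Q\ge3T/64$. The exponent is at least $\log(3T/64)/\log(4T^2)$, where $T\sim\sqrt\kappa/4$. ∎

*Remark.* The growth is not inherent in problem (1). The projected gradient step $q^{[k+1]}=\Pi^{[k+1]}(q^{[k]}-\nabla f^{[k]}(q^{[k]})/L)$ has the representation $w_i=\phi_i(v_i-\mu)$ of Lemma 1 with $\rho=L$. Now $v_i$ is the previous error times a factor in $[0,1-1/\kappa]$, plus $d_i$. The range of the errors obeys $\Omega'\le(1-1/\kappa)\Omega+2\Delta$, so this method has gain at most $2\kappa$.

We turn to slowly moving limits. In the schedules above, a large group passes its error to a small one and is then pinned. Under (4) it cannot withdraw quickly, and it damps later excursions of $\mu$. The next lemma makes this precise.

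**Lemma 3.** *Let $\epsilon>0$, $\omega=\epsilon/(50K)$ and $A\ge0$. Let the integer $\ell\ge1$ satisfy $2Kr^\ell\le\omega$, and let $T\ge t+2\ell$. Suppose an $\omega$-trajectory satisfies, throughout $[t,T]$,*
$$\|s^{[k]}\|_\infty\le2K,\qquad-A\le\mu^{[k]}\le1,\qquad\sup_{i,x}|\phi_i^{[k]}(x)-\phi_i^{[T]}(x)|\le\omega .$$
*If $\mu^{[T]}\ge\max\{1-\epsilon,20K^3\epsilon\}$, then $A>\omega$ and*
$$\mu^{[k]}>-\max\{A-\epsilon,20K^3\epsilon\}\qquad\text{for all }k\in[t+2\ell,T].$$

*Proof.* Put $\psi_i=\phi_i^{[T]}$ and $\tau=4K\epsilon$, and define
$$R_i=\max\{|\psi_i(-1)|,\psi_i(A)\},\qquad B=\{i:R_i>3\epsilon\}.$$
For $i\notin B$, Lemma 2(a) gives $|s_i'|\le r|s_i|+3\epsilon+3\omega$. Hence $|v_i|\le3K\epsilon+4K\omega<\tau$ on $[t+\ell,T]$. Since $\tau<\mu^{[T]}\le\max v^{[T]}$, the set $B$ is nonempty.

Let $G=\|\psi(-\tau)\|_B+\|\psi(\min\{\tau,A\})\|_B$, and consider a step in $[t+\ell,T]$. If $|\mu|\ge\tau$, then $\mu w_i\le0$ outside $B$. Balance gives $\mu\sum_Bw_i\ge0$, so Lemma 2(b) applies. If $|\mu|<\tau$, we use Lemma 2(a). In both cases $\|s'\|_B\le r\|s\|_B+G+3\omega$. Therefore
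$$\|v\|_B\le H:=K(G+4\omega)\qquad\text{on }[t+2\ell,T].$$

Take a time in this last interval with $\mu\ge5K^2\tau=20K^3\epsilon$. The number $y_i=w_i-\phi_i(-\tau)$ lies between $0$ and $v_i-(\mu-\tau)$. Thus
$$(\mu-\tau)y_i\le y_iv_i-y_i^2\le v_i^2/4 .$$
Average over $B$ and use $\sum_Bw_i\ge0$. The mean of $|\phi_i(-\tau)|$ is then at most $H^2/(16K^2\tau)$. Since $|\phi_i(-\tau)|\le\tau$ and $|\phi_i(-\mu)|\le|w_i|+|v_i|$, we get

$$\|\phi(-\tau)\|_B\le\frac H{4K},\qquad\|\phi(-\mu)\|_B\le2H. \tag{10}$$

If instead $\mu\le-5K^2\tau$, then (10) holds with $\tau$ in place of $-\tau$.

At time $T$, (10) gives $\|\psi(-\tau)\|_B\le H/(4K)$ and $\|\psi(-1)\|_B\le2H+\epsilon$. Suppose the conclusion fails. Then either $A\le\omega$, or the mirrored form of (10) applies at a time when $\mu$ is within $\epsilon$ of $-A$. In both cases,
$$\|\psi(\min\{\tau,A\})\|_B\le\frac H{4K}+\omega,\qquad\|\psi(A)\|_B\le2H+\epsilon+\omega .$$
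It follows that $G\le H/(2K)+\omega$, so $H\le10K\omega=\epsilon/5$. This gives the contradiction
$$3\epsilon<\|R\|_B\le4H+2\epsilon+\omega<3\epsilon .\qquad∎$$

**Theorem 4.** *Under Assumptions 1–4, for every $\kappa$, $\rho$, $N$ and $k\ge0$,*
$$\|q^{[k+1]}-p^{\star[k+1]}\|_\infty\le C\big(e^{-k/C}\|s^{[0]}\|_\infty+\Delta\big),$$
*where $C=O(K^{17}\log K)$ depends only on $K$. In particular, on a static problem ADMM converges linearly in the maximum norm, with rate and prefactor independent of $N$.*

*Proof.* Set
$$\epsilon_1=\frac1{40K^3},\qquad\omega_1=\frac{\epsilon_1}{50K},\qquad\epsilon_2=\frac{\omega_1}{20K^3},\qquad\omega_2=\frac{\epsilon_2}{50K},$$
and let $\ell=\lceil K\log(2K/\omega_2)\rceil$, $n=\lceil1/\epsilon_2\rceil$, $T_0=2\ell(n+1)$ and $\delta=\omega_2/(3T_0)$. For any $\Delta$-trajectory satisfying (4), the quantity
$$Z(t)=\sup_{k\ge t}\max\{|\mu^{[k]}|,\ \|s^{[k]}\|_\infty/(2K)\}$$
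is finite by Lemma 2. Part 1 proves

$$Z(t+T_0)\le(1-\epsilon_2)\max\{Z(t),\Delta/\delta\}, \tag{11}$$

and Part 2 bounds $Z(0)$.

*Part 1.* If the maximum in (11) is zero, there is nothing to prove. Otherwise scale it to $1$. Then $\Delta\le\delta$, and each $\phi_i$ varies by at most $\omega_2$ over $T_0$ steps.

Suppose $\mu^{[T]}\ge1-\epsilon_2$ for some $T\ge t+T_0$. Apply Lemma 3 with $\epsilon_2$, starting from $A=1$ and the window $[T-T_0,T]$. Each application removes the first $2\ell$ steps of the window and replaces $A$ by $\max\{A-\epsilon_2,\omega_1\}$. After $n$ applications, $\mu\ge-\omega_1$ on $[T-2\ell,T]$. This contradicts Lemma 3 with $\epsilon_1$ and $A=\omega_1$.

By symmetry, $|\mu^{[T]}|<1-\epsilon_2$ for all $T\ge t+T_0$. At these times Lemma 2(a) also gives
$$\|s^{[T]}\|_\infty\le\omega_2+K(1+2\delta)\le2K(1-\epsilon_2).$$
This proves (11).

*Part 2.* Extend the trajectory to negative times by zero, with $\phi^{[k]}=\phi^{[0]}$ and the single input $e^{[-1]}=s^{[0]}$. The result is a $\Delta'$-trajectory satisfying (4), where $\Delta'=\max\{\Delta,\|s^{[0]}\|_\infty\}$. It has $Z(-T_0)=Z(0)$, so (11) forces $Z(0)\le\Delta'/\delta$.

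Iterating (11) on the original trajectory now gives
$$Z(k)\le\delta^{-1}\max\{(1-\epsilon_2)^{\lfloor k/T_0\rfloor}\|s^{[0]}\|_\infty,\ \Delta\}.$$
Finally, $\|w^{[k]}\|_\infty\le4KZ(k)+2\Delta$, while $\delta^{-1}=O(K^{16}\log K)$ and $T_0/\epsilon_2=O(K^{15}\log K)$. ∎

## 4. Numerical Example

Take $\sigma=1$, $L=16$ and the classical penalty $\rho=4$. Use nested groups of sizes $12^n,\dots,12,1$ and drift $\Delta=1$. Recursion (9) becomes $S_{j+1}=1.3S_j+11/12$. After $n$ steps the last user's allocation error is $S_n-S_{n-1}/5$. Evaluating the recursion gives:

| $N$ | $12$ | $12^2$ | $12^3$ | $12^4$ | $12^5$ | $12^6$ |
|---|---|---|---|---|---|---|
| Error | 0.917 | 1.925 | 3.236 | 4.940 | 7.155 | 10.035 |

The error grows with exponent $\log1.3/\log12\approx0.106$. The experiment in [1] has $\kappa=1$, so it satisfies (6) for every penalty and its gain stays bounded at any network size.

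## 5. Conclusions

Feasibility and Euclidean tracking do not guarantee that an individual user's error is independent of the grid size. When only the motion of the optimum is restricted, that guarantee holds exactly in the penalty range (6). For $\kappa\ge3+\sqrt5$ this range is empty, and the best gain is of order $\log N/\log\log N$. Slowly moving limits and prices restore the guarantee, even if curvatures change abruptly.

The lower bounds are worst-case constructions, and the constant in Theorem 4 is too large for practical use. We have not determined its best dependence on $K$, the exact polynomial exponents, or the behavior of costs that couple several suppliers.
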